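# Instance-Optimal Clustering From an Unknown Block-Model Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $k$ clusters of $n$ items from noisy, repeatable pairwise queries whose answers follow an arbitrary unknown stochastic block model. Our benchmark is an *informed* learner that is given the connectivity matrix and the cluster proportions. Let $m$ be the smallest expected cluster size. We give one algorithm that matches the informed learner's number of queries up to a constant factor, on every model and at every confidence level, once $m\ge\sqrt{nk}\,\ln^2 n$. A polynomial-time version loses a further factor $O(\ln k)$. For $\sqrt{n/k}\le m\le\sqrt{nk}$, we prove that the worst-case penalty for not knowing the model is $kn/m^2$, up to logarithmic factors. For bounded $k$, the penalty stays polylogarithmic even when some clusters have constant size, and we give a closed formula for the sample complexity of every model up to such factors.

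## 1 INTRODUCTION

In query-based clustering with *inconsistent* feedback, a learner picks pairs of items and receives a fresh noisy bit each time. Gupta, Staar and de Sainte Marie (2024) considered a bit with unknown mean $p$ inside clusters and unknown mean $q<p$ across them. They noted that their two-cluster algorithm pays only a constant factor for not knowing $p$ and $q$ (their Remark 4.2). They left oracles based on the general stochastic block model as an open direction.

Drug screening shows why the general model matters. Drugs of one functional class interact alike with every other class, whether or not they interact with each other (Yeh et al., 2006). The oracle then has about $k^2/2$ unknown parameters, and the best queries depend on all of them. Two classes may differ only in their response to a rare third class, which has to be found first. We ask when a learner can discover this structure and still be as economical as one that knew it from the start.

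**Contributions and Results:** Let $Q^*$ be the number of queries that the informed learner needs.

**1)** Section 3 bounds $Q^*$ from below, for every model, by three costs: searching for each item's label, confirming that label, and discovering rare clusters.

**2)** Sections 4 and 5 give an algorithm, `SBMCluster`, that knows neither the matrix nor the proportions. Its expected number of queries is at most a constant times
$$\min\Big\{1+\frac{kn\ln^4n}{m^2},\ \ k^8\ln^4n\,\ln\frac n\delta\Big\}\cdot Q^*,$$
where $\delta$ is the error probability.

**3)** Theorem 3.2 shows that every uninformed learner loses a factor of order $\min\{kn/m^2,k^2\}/\ln n$ on some model. For clusters of comparable sizes, the penalty is therefore constant until $k\approx n^{1/3}$ and grows as $k^3/n$ afterwards, up to logarithmic factors.

**Related Work:** The closest earlier result is that of Yun and Proutière (2019). They estimate a general block model and then sample it adaptively, attaining the optimal misclassification exponent under a fixed budget. Their analysis is asymptotic, with a fixed number of clusters of linear size. Teo et al. (2026) treat the two-parameter oracle as $\delta\to0$, a limit in which search and discovery costs disappear. Mazumdar and Saha (2017) and Xia and Huang (2022) study oracles whose answers persist. We know of no earlier instance-wise optimality guarantee that is uniform in the matrix, the number of clusters and the confidence.

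Thuot et al. (2024) find representatives and then classify the other items, with each query revealing a whole noisy feature vector. We follow the same broad plan. Graf et al. (2025) use subsampling at several scales to separate two groups from single-feature queries. Our benchmark is in the spirit of instance optimality up to relabelling (Grossman et al., 2020).

Three further ideas are borrowed. Guessing a label and confirming it with a max-min design goes back to Chernoff (1959); see also Naghshvar and Javidi (2013). Our reduction to one item adapts the direct-sum argument with aborts of Blais and Brody (2019). Logarithmic guarantees for greedy search appear in Dasgupta (2004) and, with noise, in Gan et al. (2021).

## 2 PROBLEM SETTING

Fix a known $\kappa\in(0,1/4]$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\kappa$, and $C$ is a sufficiently large constant of this kind.

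**Definition 2.1** (Block-model oracle)**.** *A model is a tuple $\nu=(n,k,\alpha,B)$, where $k\ge2$, $\alpha$ is a distribution on $[k]$, and $B\in[\kappa,1-\kappa]^{k\times k}$ is symmetric with distinct rows. Under a labelling $\rho:[n]\to[k]$, each query of a pair $i\ne j$ returns an independent Bernoulli variable with mean $B_{\rho(i)\rho(j)}$. Put $n_a=n\alpha_a$ and $m=\min_an_a$. A labelling is* typical *if each label $a$ is used between $n_a/2$ and $2n_a$ times.*

Every labelling is typical for its own proportions. Define the gaps
$$\Delta_{ab}=\max_c|B_{ac}-B_{bc}|,\qquad \Delta_a=\min_{b\ne a}\Delta_{ab}.$$
We assume throughout that $\delta\le1/10$, that $m\ge\lambda:=100\ln k$, and that $\Delta_a\ge e^{-n}$ for all $a$. The last condition only absorbs an iterated logarithm.

**Definition 2.2** ($\delta$-PAC algorithm)**.** *An algorithm with input $(n,k,\delta)$ is $\delta$-PAC if, for every model and typical labelling, it stops after an almost surely finite number $\tau$ of queries and returns the true partition with probability at least $1-\delta$.*

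The input must include $k$, since otherwise any cluster could conceal two with almost equal rows.

**Definition 2.3** (Informed complexity)**.** *Draw the labels independently from $\alpha$, conditioned on being typical. Then $Q^*=Q^*(\nu,\delta)$ is the infimum of $\mathrm E[\tau]$ over algorithms that are given $\nu$ and return the true partition with probability at least $1-\delta$. The expectation and the probability both include the draw of the labels.*

An informed algorithm may use unlimited computation and may fail on every other model.

## 3 LOWER BOUNDS

A *classifier* knows $\nu$ and receives one item whose label is drawn from $\alpha$. It may query this item against items of any labels it chooses. The **search cost** $G$ is the infimum of its expected number of queries, subject to an error probability of at most $1/n$.

The **confirmation rate** of label $a$ is
$$D_a=\max_{w}\ \min_{b\ne a}\ \sum_cw_c(B_{ac}-B_{bc})^2, \tag{1}$$
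where $w$ ranges over distributions on $[k]$. It satisfies $\Delta_a^2/k\le D_a\le\Delta_a^2$.

A *merge* is a map $\phi:[k]\to[k]$, other than the identity, with $\phi\circ\phi=\phi$ and $n_{\phi(a)}\ge n_a$. It hides each cluster $a$ inside a host $\phi(a)$. With $1/0=\infty$, the **discovery cost** is
$$H=\max_{\phi}\ \min_{a,b}\ \frac{n_{\phi(a)}\,n_{\phi(b)}}{n_a\,n_b}\cdot\frac1{(B_{ab}-B_{\phi(a)\phi(b)})^2}. \tag{2}$$
The first factor counts the host pairs one must try to meet a pair with labels $(a,b)$. The second is the cost of noticing that pair.

**Theorem 3.1** (Lower bound for informed learners)**.** *For every model,*
$$Q^*\ \gtrsim\ nG+\ln\frac m\delta\sum_a\frac{n_a}{D_a}+\frac H{k^2}.$$

An uninformed learner has the further problem of not knowing which clusters are hosts.

**Theorem 3.2** (Penalty for not knowing the model)**.** *Let $\delta=1/10$, and let $k\ge4$, $m\ge\lambda$ and $n\ge2km$ be integers. For every $\delta$-PAC algorithm, there are a model with these parameters and a typical labelling on which*
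$$\mathrm E[\tau]\ \gtrsim\ \frac{\min\{kn/m^2,\ k^2\}}{\ln n}\;Q^*.$$

Both proofs are in Appendix A.

## 4 ALGORITHMS

`SBMCluster` runs independent phases $r=1,2,\dots$ with parameters
$$T=2^r,\qquad \ell=\ell_r=10\ln(nr/\delta),\qquad L=\lceil\log_2n\rceil+1.$$
Each phase runs the two routines below, and the algorithm stops when either returns a partition. A step gives up rather than exceed its budget, so a phase makes at most $4T$ queries.

To *estimate* a pair with $N$ queries is to average $N$ fresh answers and attach an interval of radius $\sqrt{\ell/N}$. For $N=0$ the interval is $[0,1]$. Two items are *separated* if their intervals against some third item are disjoint.

### 4.1 `LearnAndSearch` for Large Clusters

This routine has three steps, each with budget $T$.

**Step 1: label a sample.** Shuffle the items. For each $s=\min\{2^i,n\}$ with $0\le i<L$, run Algorithm 1 on the first $s$ items with budget $T/L$. Keep the largest accepted sample, giving up if there is none. Let $\hat\alpha$ be its label proportions.

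**Algorithm 1** `LabelSample`$(S)$

1. Set $\theta=T/(11k|S|\ell L)$ and make all items of $S$ active.
2. For $j=1,2,\dots$, while some item is active:
   - Estimate $\{x,y\}$ with $\lceil4^j\ell\rceil$ queries for each active $x$ and each $y\in S\setminus\{x\}$.
   - Call active items $x,x'$ *neighbours* if their estimates differ by at most $2\cdot2^{-j}$ at every $y\notin\{x,x'\}$. Each item is its own neighbour.
   - Deactivate every item that has more than $\theta4^{-j}$ neighbours.
3. Using each item's last intervals, accept if "not separated" is an equivalence relation with exactly $k$ classes, each of size at least two.

The deactivation rule is what saves queries. If a large group of similar items contained two labels, it would be expensive even for the informed learner. A group that is too large for the current budget can thus be treated as a single cluster.

**Step 2: build tests.** Using labelled items, estimate each entry of $B$ with $N=\lfloor T/k^2\rfloor$ queries. Clip the estimates to $[\kappa,1-\kappa]$ to obtain $\hat B$. Solve the linear programs (1) for $\hat B$, obtaining values $\hat D_a$ and maximizers $w^a$. Set
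$$\eta=\sqrt{\ell/N},\qquad v_a=\lceil80\ell/\hat D_a\rceil,\qquad V=\sum_av_a,\qquad h=\Big\lfloor\frac{\kappa(1-\kappa)N}{20\ln n}\Big\rfloor.$$
Give up unless $h\ge V$ and $\hat D_a\ge16\eta^2$ for all $a$.

To *test* whether an item has label $a$, draw $c_1,\dots,c_{v_a}$ independently from $w^a$. Query the item against sample items with these labels, and call the answers $O_t$. The test passes if, for every $b\neq a$,
$$\sum_t\big(\hat B_{ac_t}-\hat B_{bc_t}\big)\Big(O_t-\frac{\hat B_{ac_t}+\hat B_{bc_t}}2\Big)>0. \tag{3}$$

**Step 3: search.** A *strategy* for one item makes single queries against labelled items, at cost $1$ each, and tests, at cost $v_a$ each. It tests each label at most once and ends when a test passes. It is *truncated* if it makes at most $h$ single queries. Any strategy can be truncated by testing the remaining labels once this limit is reached.

Apply one of the following strategies to every item outside the sample. Both are computed as if the model were $(\hat\alpha,\hat B)$ and tests never erred.

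- **Optimal search** is the truncated strategy of least expected cost, found by dynamic programming.
- **Greedy search** keeps the posterior $\mu$ of the label. If some $\mu(a)>1/10$, it tests $a$. Otherwise it queries against the label $c$ that maximizes $\mathrm{Var}_{a\sim\mu}(\hat B_{ac})$. We use its truncation.

Return the resulting partition if every item has received a label.

### 4.2 `Refine` for Clusters of Any Size

When some clusters are tiny, a sample containing all of them is too large for Step 1. `Refine` partitions nested samples of all sizes at once. Sparse samples isolate items from the larger clusters, and those items help to split the denser samples.

**Algorithm 2** `Refine`, with budget $T$

1. Set $U=T/(10k^2L^2)$. Independently give each item a uniform side (left or right) and a uniform priority in $[0,1]$.
2. For $0\le j<L$, let *level* $j$ consist of the items with priority at most $2^{-j}$. Start with one *cell* for each nonempty side of each level.
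3. While some ordered pair $(S,S')$ of current cells on opposite sides, at any levels, is unexamined:
   - Estimate every pair in $S\times S'$ with $\lfloor U/(|S||S'|)\rfloor$ queries.
   - If the intervals of the pairs $\{x,y\}$, $x\in S$, have a disconnected union for some $y\in S'$, split $S$ by the components of that union. Apply the same split to the cells of higher levels inside $S$.
4. Give up unless level $0$ has exactly $k$ cells on each side. Choose a representative of each, and estimate all pairs of representatives with $\lfloor U\rfloor$ queries.
5. If each left representative is separated from all but one right representative, join the corresponding cells and return the result.

Call a phase *valid* if all its intervals contain their means and all its tests answer correctly.

**Lemma 4.1.** *Phase $r$ is valid with probability at least $1-\delta/(100r^2)$. Any partition returned in a valid phase is correct.*

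The proof is in Appendix B.

## 5 ANALYSIS

**Correctness:** Summing Lemma 4.1 over the phases bounds the error probability by $\delta$. Theorem 5.2 below gives termination.

**Theorem 5.1** (Correctness)**.** *With either search strategy, `SBMCluster` is $\delta$-PAC.*

**Sample Complexity:** Define
$$\Psi=nG+\ln\frac n\delta\sum_a\frac{n_a}{D_a}.$$
The next two theorems hold for every model and every typical labelling. They are proved in Appendix C.

**Theorem 5.2** (Sample complexity for any $k$)**.** *With optimal search,*
$$\mathrm E[\tau]\ \lesssim\ \Big(1+\frac{kn\ln^3n}{m^2}\Big)\Psi\ \lesssim\ \Big(1+\frac{kn\ln^4n}{m^2}\Big)Q^*.$$
*With greedy search, the same bounds hold with the leading $1$ replaced by $\ln k$, and the running time is polynomial in $n$ and $\tau$.*

**Theorem 5.3** (Sample complexity for small $k$)**.** *With either search strategy,*
$$\mathrm E[\tau]\ \lesssim\ k^6\ln^4n\,\ln\frac n\delta\,\Big(H+\sum_a\frac{n_a}{\Delta_a^2}\Big)\ \lesssim\ k^8\ln^4n\,\ln\frac n\delta\;Q^*.$$

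An informed learner may itself run `SBMCluster`, so these bounds also determine $Q^*$.

**Corollary 5.4.** *If $m\ge\sqrt{nk}\,\ln^2n$, then $Q^*\asymp\Psi$, and this order is attained without knowing $\alpha$ or $B$. If $k$ is bounded, then $Q^*$ equals $H+\sum_an_a/\Delta_a^2$ up to a factor polylogarithmic in $n/\delta$, whatever the cluster sizes.*

**Remark 5.1** (Two examples)**.** The oracle of Gupta et al. (2024) has $D_a=(p-q)^2$. The factor $k$ that their Remark 5.2 anticipates therefore enters $\Psi$ only through $G$, which does not depend on $\delta$. Lemma C.3 gives $G\gtrsim k/(p-q)^2$ for $k\ge10$ equal clusters.

Next take $k=2$, $n_2=m$, $B_{11}=B_{12}$ and $B_{22}=B_{11}+\Delta$. Our formula gives order $(n+n^2/m^2)/\Delta^2$. This mirrors the query complexity of finding a planted clique (Rácz and Schiffer, 2020).

**Remark 5.2** (Sparse oracles)**.** Our upper bounds on $\mathrm E[\tau]/Q^*$ extend to matrices $sB$ with a known scale $s<1$, such as $s=(\ln n)/n$. A query to $sB$ can be simulated by querying $B$ with probability $s$, so $Q^*(sB)\ge Q^*(B)/s$. Conversely, Huber (2016) turns coins of mean $sx$, where $x\le1-\kappa$, into one coin of mean $x$ using at most $9.5/(s\kappa)$ flips in expectation. We run `SBMCluster` on these simulated coins.

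## 6 CONCLUSION

Once the clusters are somewhat larger than $\sqrt{nk}$, an unknown block model is no harder to query than a known one, up to a constant factor. Below that size we determined the penalty, up to logarithms, down to $m=\sqrt{n/k}$.

Two questions remain open. For still smaller clusters, our bounds place the penalty between $k^2$ and $k^8$, up to logarithms, and do not identify the exponent. Also, optimal search can take exponential time, and we do not know whether an efficient algorithm can avoid the factor $\ln k$.

# Supplementary Material

## A ADDITIONAL DETAILS REGARDING THE LOWER BOUNDS

Let $d$ denote binary relative entropy. The following standard fact combines Pinsker's inequality, data processing and the chain rule; compare Lemma 1 of Kaufmann et al. (2016).

**Fact A.1.** *Run one algorithm in two experiments that share the law of a hidden variable, and suppose it stops almost surely in both. Given the hidden variable, let $x_t,x_t'\in[\kappa,1-\kappa]$ be the two means of the $t$-th query. Let $\mathrm P,\mathrm P'$ be the joint laws of the hidden variable and the transcript. For every event $\mathcal E$,*
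$$2\big(\mathrm P(\mathcal E)-\mathrm P'(\mathcal E)\big)^2\le d\big(\mathrm P(\mathcal E),\mathrm P'(\mathcal E)\big)\le\mathrm{KL}(\mathrm P\|\mathrm P')\le\frac{\mathrm E\sum_{t\le\tau}(x_t-x_t')^2}{\kappa(1-\kappa)}.$$

### A.1 Proof of Theorem 3.1

Let $\mathcal A$ be an informed algorithm with error at most $\delta$ and expected cost $Q$.

**Search.** We build a classifier for an item $x$ from independent trials. A trial places $x$ at a uniform position $i\in[n]$. It draws the other labels from $\alpha$, conditioned on the event $F$ that each label $a$ occurs between $n_a/2$ and $2n_a-1$ times among them. Chernoff bounds give $\mathrm P(F)\ge1-2ke^{-m/10}\ge0.99$.

On $F$ the full labelling is typical. Hence the law of $(\rho,i)$ in a trial has density at most $1.02$ with respect to the law in Definition 2.3 paired with an independent uniform $i$.

Run $\mathcal A$, simulating from $B$ all queries that avoid $i$. Call the trial *conclusive* if the output is correct on the other $n-1$ items and puts $i$ in one of their clusters. In that case return the label of that cluster. Otherwise start a new trial. The density bound gives three facts about one trial.

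- It makes at most $1.02\cdot2Q/n$ real queries in expectation.
- The probability that $\mathcal A$ errs and $x$ has label $a$ is at most $1.02\cdot2\alpha_a\delta$, by typicality. So the trial is conclusive with probability at least $3/4$, whatever the label of $x$.
- It is conclusive and wrong with probability at most $1.02\cdot2\delta/n$. Indeed, fix a pair on which a wrong output disagrees with the truth. The trial can be conclusive only if $i$ belongs to that pair.

The classifier therefore has expected cost at most $3Q/n$ and error at most $3\delta/n\le1/n$. Thus $nG\le3Q$.

**Confirmation.** Given any label, this classifier errs with probability at most $3\delta/m$. Let $N_c$ count its queries against label $c$. Apply Fact A.1 to labels $a\ne b$ and the event that it returns $a$. Since $d(x,y)\ge x\ln(1/y)-\ln2$,
$$\sum_c\mathrm E_a[N_c]\,(B_{ac}-B_{bc})^2\gtrsim\ln(m/\delta).$$
This holds for all $b\neq a$, so $\sum_c\mathrm E_a[N_c]\gtrsim\ln(m/\delta)/D_a$. Averaging over $a\sim\alpha$ gives $Q\gtrsim\ln(m/\delta)\sum_an_a/D_a$.

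**Discovery.** Let $\phi$ attain (2). Draw the labels independently from $\alpha$, and stop $\mathcal A$ after $\lfloor4Q\rfloor$ queries. It succeeds with probability at least $0.99(1-\delta-1/4)>0.6$.

In a null experiment, let labels $(a,b)$ give answers of mean $B_{\phi(a)\phi(b)}$. There the transcript is independent of $\rho$ given $\phi\circ\rho$. An item with host $\phi(a)$ has label $a$ with probability at most $n_a/n_{\phi(a)}$, independently of other items. Under the null, the expected squared difference of the two means at any query is therefore at most
$$\sum_{a,b}\frac{n_an_b}{n_{\phi(a)}n_{\phi(b)}}(B_{ab}-B_{\phi(a)\phi(b)})^2\le\frac{k^2}H.$$

Now choose $a$ with $u=\phi(a)\ne a$. Condition on the null transcript, on the set $W$ of items labelled $a$ or $u$, and on all other labels. Each item of $W$ independently has label $a$ with probability $\pi=n_a/(n_a+n_u)\le1/2$. At most two labellings of $W$ agree with the output. The null success probability is thus at most
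$$2\,\mathrm E(1-\pi)^{|W|}=2(1-\alpha_a)^n\le2e^{-m}.$$
Fact A.1, with the null as $\mathrm P$, gives $Qk^2/H\gtrsim1$. ∎

### A.2 Proof of Theorem 3.2

Put $K=k-2$, $N=\lfloor n/K\rfloor\ge2m$ and $\Delta=n^{-3}$. Divide the items into $K$ groups of size $N$ or $N+1$. Pairs inside group $u$ have mean $1/2+u/(4K)$, and other pairs have mean $1/4$.

Choose two distinct groups uniformly, and a uniform $m$-subset of each. Raise the means between these two subsets by $\Delta$. Each choice defines $k$ clusters with distinct rows and smallest size $m$. Let $\alpha$ be their proportions.

**The uninformed learner.** Let $\bar Q$ be its largest expected cost over these choices. Stopped after $\lfloor4\bar Q\rfloor$ queries, it succeeds with probability at least $0.65$.

In a null experiment no means are raised, so the transcript is independent of the choice. The success probability is then at most $2/\binom{2m}m<0.01$. Any fixed pair is selected for raising with probability at most $\frac2{K(K-1)}(m/N)^2\lesssim m^2/n^2$. Fact A.1 gives
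$$\bar Q\gtrsim\frac{n^2}{m^2\Delta^2}.$$

**The informed learner.** Fix one of these models and any typical labelling. The following procedure succeeds with probability at least $0.9$.

1. Query every pair $O(k^2\ln n)$ times. This identifies the groups and their indices, at cost $O(n^5)=O(\Delta^{-2})$.
2. Sample $O(N/m)$ items from each of the two special groups. With probability at least $0.99$, both samples meet the hidden clusters.
3. Query each pair between the samples $O(\Delta^{-2}\ln n)$ times to find a raised pair $\{x,y\}$.
4. Query $x$ against each item of $y$'s group, and conversely, $O(\Delta^{-2}\ln n)$ times. This reveals both hidden clusters.

Hence
$$Q^*\lesssim\Big(\frac nk+\frac{n^2}{k^2m^2}\Big)\frac{\ln n}{\Delta^2}.$$
Dividing the two bounds proves the theorem. ∎

## B ADDITIONAL DETAILS REGARDING THE ALGORITHMS

### B.1 Proof of Lemma 4.1

Each interval uses fresh answers, so it fails with conditional probability at most $2e^{-2\ell}$ by Hoeffding's inequality.

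While no interval has failed, items with equal labels are never separated or split apart. A sample accepted by `LabelSample` has $k$ classes and at most $k$ labels, so it is labelled correctly up to renaming. The same reasoning shows that the cells in line 4 of `Refine` are the clusters of each side. Line 5 then matches them correctly.

The cells ever formed on one side of one level correspond to a laminar family of sets of labels, so there are at most $2k$ of them. `Refine` thus examines at most $8k^2L^2$ ordered pairs of cells and stays within its budget. Each run of `LabelSample` has at most $r$ rounds. In total, at most $rn^8$ intervals are formed up to the first failure.

Suppose that Steps 1 and 2 of `LearnAndSearch` have no failed interval, so that $\|\hat B-B\|_\infty\le\eta$ entrywise. Consider (3), and put
$$z^2=\sum_cw^a_c(\hat B_{ac}-\hat B_{bc})^2\ge\hat D_a\ge16\eta^2.$$
By Cauchy–Schwarz, each summand has mean at least $z^2/2-\eta z\ge z^2/4$ if the true label is $a$. It has mean at most $-z^2/4$ if the true label is $b$. It lies in $[-1,1]$ and has second moment at most $z^2$. In either case, Bernstein's inequality bounds the probability of the wrong sign by $e^{-v_az^2/40}\le e^{-2\ell}$.

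A test therefore errs with probability at most $ke^{-2\ell}$, and there are at most $nk$ tests. The total failure probability is at most $3rn^8e^{-2\ell}\le\delta/(100r^2)$. When no test errs, Step 3 assigns only correct labels. ∎

## C ADDITIONAL DETAILS REGARDING THE ANALYSIS

**Lemma C.1** (Labelling a sample)**.** *Suppose that $S$ has at least two items of each label and that $\theta\ge16\sum_{x\in S}\Delta_{\rho(x)}^{-2}$. In a valid phase, `LabelSample` accepts $S$ within its budget.*

*Proof.* For two items with labels $a\neq b$, some third item of $S$ witnesses $\Delta_{ab}$. If they are neighbours in round $j$, it follows that $\Delta_{ab}\le4\cdot2^{-j}$.

Suppose that $x$ has label $a$ and $\Delta_a\le4\cdot2^{-j}$. Then every neighbour of $x$ has a label $b$ with $\Delta_b\le4\cdot2^{-j}$. The number of such items is at most
$$16\cdot4^{-j}\sum_{x'\in S}\Delta_{\rho(x')}^{-2}\le\theta4^{-j},$$
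so $x$ stays active.

Thus $x$ is deactivated only in a round with $2^{-j}<\Delta_a/4$. Its neighbours are then exactly the active items of label $a$, so all items of that label are deactivated together. Items with labels $a\ne b$ end with radii below $\Delta_{ab}/4$, and are separated.

Let label $a$ have $s_a$ items in $S$ and last round $J$. If $J\ge2$, surviving round $J-1$ gives $s_a4^J\le4\theta$. For $J=1$ this follows from $\theta\ge|S|$. The total cost is at most $k\cdot|S|\cdot2\ell\cdot\frac43\cdot4\theta\le T/L$. ∎

**Lemma C.2** (Changing the matrix)**.** *Suppose that $\|\hat B-B\|_\infty^2\le5\ln n/N$ and $h\ge V$. With error-free tests, the expected costs of a truncated strategy on any label under $B$ and under $\hat B$ differ by a factor of at most $4$.*

*Proof.* Let $\mathrm P,\mathrm P'$ be the two laws, in either order, and let $Z\le h+V\le2h$ be the cost. Fact A.1 and the choice of $h$ give $\mathrm{KL}(\mathrm P\|\mathrm P')\le\mathrm E[Z]/(4h)$. The Donsker–Varadhan inequality, with $e^x\le1+2x$ on $[0,1]$, yields
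$$\frac{\mathrm E[Z]}{2h}\le\mathrm{KL}(\mathrm P\|\mathrm P')+\ln\mathrm E'\big[e^{Z/2h}\big]\le\frac{\mathrm E[Z]}{4h}+\frac{\mathrm E'[Z]}h.$$
Rearranging gives $\mathrm E[Z]\le4\mathrm E'[Z]$. ∎

Fix a *reference classifier* with error at most $1/n$ whose expected costs $t_a$, given label $a$, satisfy $\sum_a\alpha_at_a\le2G$. Given any label, its error is at most $1/m\le1/10$.

**Lemma C.3** (Some query is informative)**.** *If a distribution $\mu$ on $[k]$ has $\max_a\mu(a)\le1/10$ and $\mu\{a:t_a\le t\}\ge1/2$, then $\max_c\mathrm{Var}_{a\sim\mu}(B_{ac})\gtrsim1/t$.*

*Proof.* Draw the label from $\mu$, and stop the reference classifier after $\lfloor10t\rfloor$ queries. By Markov's inequality, it succeeds with probability at least $\frac12(1-0.1-0.1)=0.4$.

In a null experiment, a query against label $c$ has mean $\sum_a\mu(a)B_{ac}$, whatever the item's label. There the success probability is at most $0.1$. The expected squared difference of means at each query is at most the largest variance. Apply Fact A.1 with the null as $\mathrm P$. ∎

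**Lemma C.4** (Summing the phases)**.** *Let $X\ge0$ and $Y\ge1$ be at most $e^{O(n)}$. If phase $r$ returns a partition with probability at least $3/4$ whenever $2^r\ge X+Y\ell_r$, then $\mathrm E[\tau]\lesssim X+Y\ln(n/\delta)$.*

*Proof.* Let $r_0$ be the first $r$ meeting the condition. All later phases meet it because $\ell_{r+1}\le2\ell_r$. Hence
$$\mathrm E[\tau]\le\sum_r4\cdot2^r\,4^{-\max\{r-r_0,0\}}\lesssim2^{r_0}\lesssim X+Y\ell_{r_0}.$$
Finally, $r_0\lesssim n+\ln(1/\delta)$, so $\ell_{r_0}\lesssim\ln(n/\delta)$. ∎

The size condition holds in both applications below. With $\Delta=\min_a\Delta_a\ge e^{-n}$, we have $1/D_a\le k/\Delta^2$. Querying against every label equally often gives $G\lesssim k\Delta^{-2}\ln n$. Also $H\le4n^2/\Delta^2$: if $\phi(a)\ne a$ and $c$ witnesses $\Delta_{a\phi(a)}$, then one of $B_{ac}$ and $B_{\phi(a)c}$ is at least $\Delta/2$ away from $B_{\phi(a)\phi(c)}$.

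### C.1 Proof of Theorem 5.2

Put $\Psi_r=nG+\ell_r\sum_an_a/D_a$, and consider a phase with
$$T\ge C\Big(1+\frac{kn\ln^3n}{m^2}\Big)\Psi_r. \tag{4}$$

**Step 1 succeeds.** Let $s^*$ be the smallest sample size tried that is at least $\min\{n,100(n/m)\ln n\}$. By Chernoff bounds for sampling without replacement, with probability at least $0.99$ every tried sample of size at least $s^*$ has proportions within a factor $4$ of $\alpha$. Each such sample then has at least two items of every label.

For the sample of size $s^*$, the hypothesis of Lemma C.1 holds once $T$ exceeds a constant times
$$\frac{k(s^*)^2\ell L}n\sum_a\frac{n_a}{\Delta_a^2}.$$
This follows from (4), since $s^*\lesssim(n/m)\ln n$ and $D_a\le\Delta_a^2$. In a valid phase, the retained sample therefore has size at least $s^*$, and $\alpha/4\le\hat\alpha\le4\alpha$.

**Step 2 succeeds.** Since $n\ge km$, condition (4) gives
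$$N\ge\frac C2\cdot\frac{\Psi_r\ln n}m,\qquad\text{where}\qquad\frac{\Psi_r}m\ge\ell\sum_a\frac1{D_a}. \tag{5}$$
So $\eta^2\le2D_a/C$ for every $a$. The triangle inequality in $L^2(w)$ gives $|\hat D_a^{1/2}-D_a^{1/2}|\le2\eta$. For large $C$, it follows that $\hat D_a\ge16\eta^2$, that $v_a\lesssim\ell/D_a$, and that $V\le h$. By Hoeffding's inequality, the accuracy required in Lemma C.2 also holds with probability at least $0.99$.

**Step 3 with optimal search.** We may analyze error-free tests, since the real run agrees with that idealized run in a valid phase. Write $R(\sigma;\alpha,B)$ for the expected cost of a strategy $\sigma$.

Consider running the reference classifier, testing its answer, and testing all other labels if that test fails. The expected cost is at most
$$2G+\sum_a\alpha_av_a+V/n\lesssim\Psi_r/n.$$
Truncation at most doubles the cost of any strategy, because it acts only after $h\ge V$ queries. Let $\sigma_0$ be the truncation of this strategy, and let $\hat\sigma$ be optimal search. Lemma C.2 and the bounds on $\hat\alpha$ give
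$$R(\hat\sigma;\alpha,B)\le16R(\hat\sigma;\hat\alpha,\hat B)\le16R(\sigma_0;\hat\alpha,\hat B)\le256R(\sigma_0;\alpha,B)\lesssim\Psi_r/n.$$
By typicality, Step 3 has expected cost $O(\Psi_r)$. By Markov's inequality, it stays within budget with probability at least $0.99$.

Adding the failure probabilities, the phase succeeds with probability at least $3/4$. Lemma C.4 gives the first inequality of the theorem.

For the second, Theorem 3.1 gives $\Psi\lesssim(\ln n/\ln m)\,Q^*$. If $m\ge\sqrt n$, the factor in parentheses is at most $2$. Otherwise it is at most $\ln n$, and $kn/m^2\ge1$.

**Step 3 with greedy search.** We analyze the untruncated strategy under $(\hat\alpha,\hat B)$. A test of label $a$ passes with conditional probability above $1/10$, so it is performed with probability at most $10\hat\alpha_a$. Tests thus cost $O(\Psi_r/n)$ in expectation.

Define the *scale* of a posterior $\mu$ as the least $t\in\{1,2,4,\dots\}$ with $\mu\{a:t_a\le t\}\ge1/2$. Every scale is $O(\Psi_r/m)$, because $t_a\le2nG/m$. By (5), $\|\hat B-B\|_\infty^2\le10m/(C\Psi_r)$. Replacing $B$ by $\hat B$ changes a standard deviation by at most $\|\hat B-B\|_\infty$. For large $C$, the conclusion of Lemma C.3 therefore also holds for $\hat B$ at every scale.

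By Pinsker's inequality, a single query lowers the expected entropy of the posterior by at least twice the variance of its column. At scale $t$ the decrease is thus $\gtrsim1/t$. This entropy is a supermartingale with values in $[0,\ln k]$. So, conditionally on reaching scale $t$, the expected number of single queries made at that scale is $O(t\ln k)$.

For $t\ge2$, reaching scale $t$ requires the martingale $\mu\{a:t_a>t/2\}$ to exceed $1/2$. By Doob's inequality, this has probability at most $2\hat\alpha\{a:t_a>t/2\}$. The expected number of single queries is therefore at most a constant times
$$\ln k\,\Big(1+\sum_{t=2,4,\dots}t\,\hat\alpha\{a:t_a>t/2\}\Big)\lesssim(1+G)\ln k.$$
After truncation and Lemma C.2, Step 3 has expected cost $O(\Psi_r\ln k)$. The rest of the proof applies with the leading $1$ in (4) replaced by $\ln k$. Posterior updates, the linear programs and `Refine` all take polynomial time. ∎

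### C.2 Proof of Theorem 5.3

Consider a valid phase with
$$U\ge Ck^4\lambda^2\ell\Big(H+\sum_a\frac{n_a}{\Delta_a^2}\Big). \tag{6}$$
We build a map $\phi$ from the final cells of `Refine` and show that (6) forces it to be the identity.

**Each label has a level.** Let $j_a\ge0$ satisfy $\lambda\le n_a2^{-j_a}<2\lambda$. With probability at least $0.99$, the following hold for all $a$ and $b$.

- Label $a$ occurs on both sides of level $j_a$.
- Label $b$ occurs at most $24\lambda\max\{1,n_b/n_a\}$ times in level $j_a$.

Indeed, the two failure probabilities are at most $2ke^{-\lambda/4}$ and $k^22^{-24\lambda}$. Assume both properties from now on.

**Final cells have no large gaps.** Let $S,S'$ be final cells on opposite sides, and let $y\in S'$. This pair of cells was examined without a split. Consecutive values in the sorted set $\{B_{\rho(x)\rho(y)}:x\in S\}$ therefore differ by at most four interval radii, and hence by at most
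$$g(|S|,|S'|):=6\sqrt{\ell|S||S'|/U}. \tag{7}$$
If the cells were too large for any query, then $g>1$ and the claim is trivial.

**Choosing hosts.** At each level, link two labels if they share a cell on either side. Let $A(a)$ be the connected component of $a$ at level $j_a$. Fix an ordering of the labels by decreasing $n_a$, and let $\phi(a)$ be the first label of $A(a)$.

For $u=\phi(a)$ we have $n_u\ge n_a$, so $j_u\ge j_a$. Cells of higher levels lie inside cells of lower levels. Hence $A(u)\subseteq A(a)$ and $\phi(u)=u$. Thus $\phi$ is either a merge or the identity.

Every cell of level $j_a$ with labels in $A(a)$ has size at most
$$N_a:=24k\lambda\,n_{\phi(a)}/n_a.$$
For any label $b$, each side has an item of label $b$ in a cell of size at most $N_b$.

It follows that the sorted values $\{B_{a'b}:a'\in A(a)\}$ have no gap above $g(N_a,N_b)$. Otherwise, by connectivity, some cell would have values on both sides of that gap, contradicting (7). There are at most $k$ values, so
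$$|B_{ab}-B_{\phi(a)b}|\le k\,g(N_a,N_b)\qquad\text{for all }a,b.$$
Apply this also to the pair $(b,\phi(a))$. By the symmetry of $B$ and $N_{\phi(a)}\le N_a$,
$$(B_{ab}-B_{\phi(a)\phi(b)})^2\le4k^2g(N_a,N_b)^2\lesssim\frac{k^4\lambda^2\ell}U\cdot\frac{n_{\phi(a)}n_{\phi(b)}}{n_an_b}.$$
If $\phi$ were a merge, this would give $H\gtrsim U/(k^4\lambda^2\ell)$, contradicting (6) for large $C$. So $\phi$ is the identity. Every label therefore occurs, on each side, in a cell of size at most $24k\lambda$.

**Level zero is fully split.** Suppose that a cell of level $0$ contains two labels. Let $a$ be its label with the largest $n_a$, so the cell has at most $2kn_a$ items. Let $b$ be another of its labels, and let $c$ witness $\Delta_{ab}$. Applying (7) to a small cell containing label $c$ on the other side gives
$$\Delta_a^2\le k^2g(2kn_a,24k\lambda)^2\lesssim k^4\lambda\ell\,n_a/U.$$
This again contradicts (6). Each side of level $0$ thus has exactly $k$ cells.

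By (6), the intervals in line 4 have radius below $\min_a\Delta_a/4$. For two representatives with different labels, every label has a representative other than those two. They are therefore separated, and line 5 returns the partition.

Since $T=10k^2L^2U$ and $\lambda,L\lesssim\ln n$, Lemma C.4 gives the first inequality of the theorem. The second follows from Theorem 3.1 and $D_a\le\Delta_a^2$. ∎
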